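\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\des}{\mathrm{des}}

\title{A Short Proof of the Regret Bound for\\ Adaptive Incentive Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive incentive design, a planner learns the private costs of strategic agents while steering them toward a target. Vasileiou, Zhang and Zhang showed that their RAID algorithm has squared estimation error $O(t^{-\gamma})$ and regret $O(t^\gamma\log t)$ almost surely. This paper gives an elementary proof of that theorem. Counted in exploration rounds, the estimator is least squares on an i.i.d.\ sample, so the Lai--Wei theory of stochastic regression can be dispensed with. A single induction then counts the exploration rounds, in place of an analysis of switching times. The only limit theorems used are the strong law of large numbers and the Borel--Cantelli lemma, and the noise needs only a finite variance.
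\end{abstract}

\section{Introduction}

A planner who cannot dictate the actions of self-interested agents can still influence them through payments. Choosing these payments is the subject of \emph{incentive design}, which has long been studied as a feedback problem~\cite{ho}. When the agents' costs are private, the planner must learn them from observed responses, as in Ratliff and Fiez~\cite{ratliff}. An incentive chosen for learning generally misses the target, so information has a price.

Vasileiou, Zhang and Zhang~\cite{raid} bound this price for their Regret-Minimizing Adaptive Incentive Design (RAID) algorithm, which issues a Gaussian probe whenever the trace of the inverse information matrix exceeds a threshold. Related devices are occasional probing in self-tuning regulation~\cite{lw87} and trace thresholds in dynamic pricing~\cite{denboer}. Their main result~\cite[Theorem~3]{raid} is proved in four stages. The response map is obtained from the inverse function theorem. Excitation is derived from truncated Gaussian moments by a mean-value and binomial expansion. The least eigenvalue of the information matrix is followed, in five cases, through two interlaced sequences of switching times. Finally, the theorem of Lai and Wei~\cite{lw82} on regression with adaptive regressors turns eigenvalue growth into an error bound. The sequel~\cite{sequel} treats coupled costs, and its Lemmas~2--5 form a chain of the same kind. Dynamic games are considered in~\cite{lq}, with a different algorithm.

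Here we prove~\cite[Theorem~3]{raid} from first principles, for the unmodified algorithm. There are three simplifications.

First, we remove the Lai--Wei theorem, the deepest ingredient. The switching rule decides \emph{when} the next observation is made, but has no effect on its law. The estimator therefore sees an i.i.d.\ sample, and Markov's inequality bounds its error.

Second, we remove the switching times. The number $N(t)$ of probes and the threshold $A(t)$ obey the invariant $cN(t)\le A(t)\le C(N(t)+2)$, which is checked one round at a time.

Third, one convexity inequality replaces the study of the response map. It gives both the excitation and the regret of exploitation, and it also holds for boundary responses.

Several ideas are borrowed. The probes are already indexed by their count in the proof of~\cite[Lemma~4]{raid}, where the strong law is applied to the information matrix. We carry the noise and the estimator along with them, using Doob's optional skipping argument~\cite{doob}. We keep from~\cite{raid} the use of a nonvanishing polynomial and the split of the regret by type of round. The range $\gamma\ge\frac12$ and the statement $N(t)=\Theta(A(t))$ appear in~\cite{sequel}. The convexity inequality is the standard sensitivity bound for strongly monotone problems (cf.~\cite{dafermos}), and the exponential estimate is a crude form of those in~\cite{bt08,delyon,bt19}. All of these steps are proved below.

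\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\nabla\Phi$ for the componentwise derivative of $\Phi$. The relation $f=\Theta(g)$ means $f=O(g)$ and $g=O(f)$. In almost-sure (a.s.) statements, constants may depend on the sample path.

\section{Problem Formulation}
\label{sec:problem}

We recall the model of~\cite{raid}. Agent $i\in[n]$ acts in a compact interval $\mathcal X_i$ and has nominal cost
\[
\ell_i(x)=\theta_i^{*\top}\Phi(x),\qquad \Phi(x)=(x,x^2,\dots,x^d)^\top,
\]
whose \emph{type} $\theta_i^*\in\mathbb R^d$ is hidden from the planner. To an incentive $p\in\mathbb R$ the agent responds with
\[
x_i^*(p)=\argmin_{x\in\mathcal X_i}\,\big(\ell_i(x)+px\big).
\]
The planner's target $x_\des$ minimizes a social cost, which plays no further role.

\begin{assumption}
\label{ass:target}
For each $i\in[n]$, $x_{i,\des}\in\interior\mathcal X_i$.
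\end{assumption}

\begin{assumption}
\label{ass:types}
For each $i\in[n]$, there are $m_i,M_i>0$ with $m_i\le\ell_i''\le M_i$ on $\mathcal X_i$.
\end{assumption}

In round $t$ the planner issues $p_i(t)$ and sees $x_i(t)=x_i^*(p_i(t))$. If this response is interior, the estimator also receives
\begin{equation}
\label{eq:model}
\hat p_i(t)=-\theta_i^{*\top}\nabla\Phi(x_i(t))+e_i(t).
\end{equation}
Let $\mathcal F_i(t)$ be the $\sigma$-field generated by $\{x_i(s),e_i(s)\}_{s\le t}$.

\begin{assumption}
\label{ass:noise}
For each $i\in[n]$, the variables $e_i(t)$ are i.i.d.\ with mean zero and finite variance, and $e_i(t)$ is independent of $(x_i(t),\mathcal F_i(t-1))$.
\end{assumption}

\begin{remark}
In~\cite{raid} the noise has a finite moment of order $a>2$, which we do not need. Independence is worded there as independence of $e_i(t)$ from $x_i(t)$, and we have made the past explicit. Conditioning on the past is implicit in the application of~\cite{lw82} in~\cite{raid}, and without it the theorem is false (Remark~\ref{rem:independence}).
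\end{remark}

Performance is measured by the regret
\[
R_t=\sum_{i\in[n]}\sum_{s=1}^t|x_i(s)-x_{i,\des}|^2 .
\]
The following inequality is all we use about the response map.

\begin{lemma}
\label{lem:response}
Under Assumption~\ref{ass:types}, for all $p\in\mathbb R$ and $y\in\mathcal X_i$,
\[
m_i\,|x_i^*(p)-y|\le|p+\ell_i'(y)| .
\]
\end{lemma}
\begin{proof}
Optimality of $x=x_i^*(p)$ gives $(\ell_i'(x)+p)(x-y)\le0$. Hence
\begin{align*}
m_i(x-y)^2&\le(\ell_i'(x)-\ell_i'(y))(x-y)\\
&\le-(p+\ell_i'(y))(x-y).\qedhere
\end{align*}
\end{proof}

\section{Type Estimation from Independent Samples}
\label{sec:estimation}

In this section we fix an agent, omit the index $i$, and number observations in the order in which the estimator receives them. Let $X_k$ be the $k$-th response, $\hat p_k$ its measurement~\eqref{eq:model}, and $\eta_k$ the noise in that measurement. Put
\[
Z_k=\nabla\Phi(X_k)\,\mathbf 1\{X_k\in\interior\mathcal X\}.
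\]
Starting from any $V_0\succ0$ and $\vartheta_0\in\mathbb R^d$, the recursive least-squares update of~\cite{raid} reads
\begin{equation}
\label{eq:rls}
\begin{aligned}
V_k^{-1}&=V_{k-1}^{-1}+Z_kZ_k^\top,\\
\vartheta_k&=\vartheta_{k-1}-V_kZ_k\big(\hat p_k+Z_k^\top\vartheta_{k-1}\big).
\end{aligned}
\end{equation}
A boundary response has $Z_k=0$ and changes nothing. Subtracting $\theta^*$ in the second line, multiplying by $V_k^{-1}$ and using~\eqref{eq:model}, we get
$V_k^{-1}(\vartheta_k-\theta^*)=V_{k-1}^{-1}(\vartheta_{k-1}-\theta^*)-Z_k\eta_k$. Therefore
\begin{equation}
\label{eq:error}
\vartheta_k-\theta^*=V_k\Big(V_0^{-1}(\vartheta_0-\theta^*)-\sum_{j=1}^kZ_j\eta_j\Big).
\end{equation}

Fix $\sigma^2>0$. Let $\mu$ be the law of $x^*(\epsilon)$ for $\epsilon\sim\mathcal N(0,\sigma^2)$, and let $\nu$ be the law of $e(1)$.

\begin{lemma}
\label{lem:iid}
Under Assumptions~\ref{ass:target}--\ref{ass:noise}, let the pairs $(X_k,\eta_k)$ be i.i.d.\ with law $\mu\otimes\nu$. Then, almost surely,
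\begin{enumerate}
\item[(a)] $kV_k$ converges to a positive definite matrix;
\item[(b)] $\|\vartheta_k-\theta^*\|^2=O(k^{-1}\log k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{sec:proof_iid}.
\end{proof}

\section{The RAID Algorithm and Its Regret}
\label{sec:algorithm}

Algorithm~\ref{alg:raid} is the policy of~\cite{raid}. Its threshold is $A(t)=t^\gamma\log t$, with the conventions $A(0)=0$ and $1/0=\infty$.

\begin{algorithm}
\caption{RAID~\cite{raid}, run for each agent $i\in[n]$}
\label{alg:raid}
\KwIn{$\gamma$, $\sigma^2>0$, $\Sigma_i(0)\succ0$, $\hat\theta_i(0)\in\mathbb R^d$}
\For{$t=1,2,\dots$}{
\eIf{$\tr\Sigma_i(t-1)>A(t-1)^{-1}$}{
\emph{Explore:} issue $p_i(t)=\epsilon_i(t)\sim\mathcal N(0,\sigma^2)$, drawn independently of the past\;
obtain $(\Sigma_i(t),\hat\theta_i(t))$ from $(\Sigma_i(t-1),\hat\theta_i(t-1))$ by one step of~\eqref{eq:rls} with data $(x_i(t),\hat p_i(t))$\;
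}{
\emph{Exploit:} issue $p_i(t)=-\hat\theta_i(t-1)^\top\nabla\Phi(x_{i,\des})$\;
leave $\Sigma_i$ and $\hat\theta_i$ unchanged\;
}
}
\end{algorithm}

The main result follows. It contains~\cite[Theorem~3]{raid}, which is stated for $\gamma\in[\frac23,1)$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:target}--\ref{ass:noise} hold and let $\gamma\in[\frac12,1)$. Under Algorithm~\ref{alg:raid}, almost surely,
\[
\|\hat\theta_i(t)-\theta_i^*\|^2=O(t^{-\gamma})\quad\text{for every }i\in[n],
\]
and
\[
R_t=O(t^\gamma\log t).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof_main}.
\end{proof}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:iid}}
\label{sec:proof_iid}

\begin{proof}
(a) The $Z_k$ are bounded and i.i.d., so the strong law gives $k^{-1}V_k^{-1}\to\Gamma=\mathbb E[Z_1Z_1^\top]$ a.s. It suffices to show $\Gamma\succ0$. For $w\ne0$, the polynomial $w^\top\nabla\Phi$ is nonzero, so it has no root in some neighborhood $J\subset\interior\mathcal X$ of some point $y$. By Lemma~\ref{lem:response}, $x^*(\epsilon)\in J$ whenever $\epsilon$ is close enough to $-\ell'(y)$. This has positive probability, so $w^\top\Gamma w=\mathbb E[(w^\top Z_1)^2]>0$.

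(b) Fix a coordinate and a sign, and let $Y_j$ be that coordinate of $\pm Z_j\eta_j$. The $Y_j$ are i.i.d.\ with mean zero and variance $v<\infty$. Put $S_k=\sum_{j\le k}Y_j$ and $Q_k=\sum_{j\le k}Y_j^2$. For all real $u$,
\[
\exp(u-u^2)\le1+u+u^2,
\]
because $\log(1+u+u^2)-u+u^2$ vanishes at $0$ and its derivative $u(2u^2+u+3)/(1+u+u^2)$ has the sign of $u$. Taking $u=rY_j$ with $r=\sqrt{k^{-1}\log k}$ and using independence,
\[
\mathbb E\exp(rS_k-r^2Q_k)\le(1+r^2v)^k\le k^v .
\]
By Markov's inequality, $rS_k-r^2Q_k>(v+2)\log k$ has probability at most $k^{-2}$. By Borel--Cantelli, a.s.\ for all large $k$,
\[
S_k\le\big(Q_k/k+v+2\big)\sqrt{k\log k},
\]
and $Q_k/k\to v$ by the strong law. As the coordinate and sign were arbitrary, $\|\sum_{j\le k}Z_j\eta_j\|=O(\sqrt{k\log k})$ a.s. Insert this in~\eqref{eq:error}, where $V_k=O(1/k)$ by (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
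\label{sec:proof_main}

\begin{proof}
There are finitely many agents, so we fix one and omit the index $i$.

\emph{Step 1: The sample is i.i.d.}
Exploration never ceases, since otherwise $\tr\Sigma(t)$ would stay at a positive constant while $A(t)^{-1}\to0$. Let $T_k$ be the $k$-th exploration round, and put $(X_k,\eta_k)=(x(T_k),e(T_k))$. Let $E$ be an event determined by the first $k-1$ pairs. The decision to explore is made before the round, so $E_t=E\cap\{T_k=t\}$ lies in $\mathcal F(t-1)$. On $E_t$ we have $x(t)=x^*(\epsilon(t))$. Using the independence of $e(t)$ and then that of $\epsilon(t)$, for Borel sets $B,B'$,
\[
\mathbb P\big(E_t,\ x(t)\in B,\ e(t)\in B'\big)=\mathbb P(E_t)\,\mu(B)\,\nu(B').
\]
Summing over $t$ shows that $(X_k,\eta_k)$ has law $\mu\otimes\nu$ and is independent of the earlier pairs. Thus Lemma~\ref{lem:iid} applies, and we fix a sample path on which its conclusions hold. If $N(t)$ is the number of exploration rounds up to time $t$, then
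\[
\Sigma(t)=V_{N(t)},\qquad\hat\theta(t)=\vartheta_{N(t)} .
\]

\emph{Step 2: The sample has size $\Theta(A(t))$.}
Put $b_k=1/\tr V_k>0$, so that round $t+1$ explores exactly when $b_{N(t)}<A(t)$. By Lemma~\ref{lem:iid}(a), there are $c,C>0$ with
\[
c(k+1)\le b_k\le C(k+1)\qquad\text{for all }k\ge0 .
\]
The increments of $A$ are nonnegative and, as $\gamma<1$, bounded. Enlarge $C$ to bound them too. We claim that for all $t\ge0$,
\begin{equation}
\label{eq:invariant}
cN(t)\le A(t)\le C\big(N(t)+2\big).
\end{equation}
This is clear at $t=0$. Suppose it holds at $t$. If round $t+1$ explores, then $N$ grows by one. The right inequality persists because $A$ grows by at most $C$, and the left follows from
\[
cN(t+1)\le b_{N(t)}<A(t)\le A(t+1).
\]
If round $t+1$ exploits, then $N$ is unchanged. The left inequality persists, and the right follows from
\[
A(t+1)\le A(t)+C\le b_{N(t)}+C\le C\big(N(t)+2\big).
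\]

\emph{Step 3: The two rates.}
By Lemma~\ref{lem:iid}(b), \eqref{eq:invariant} and $N(t)\le t$,
\[
\|\hat\theta(t)-\theta^*\|^2=O\Big(\frac{\log t}{A(t)}\Big)=O(t^{-\gamma}).
\]
In an exploitation round $s$, we have
\[
p(s)+\ell'(x_\des)=(\theta^*-\hat\theta(s))^\top\nabla\Phi(x_\des),
\]
so Lemma~\ref{lem:response} gives $|x(s)-x_\des|^2=O(s^{-\gamma})$. An exploration round costs at most the squared length of $\mathcal X$. Hence
\[
\sum_{s=1}^t|x(s)-x_\des|^2=O\big(N(t)+t^{1-\gamma}\big)=O(t^\gamma\log t),
\]
by~\eqref{eq:invariant} and $1-\gamma\le\gamma$.
\end{proof}

The proof is complete. The last remark only explains the wording of Assumption~\ref{ass:noise}.

\begin{remark}
\label{rem:independence}
Independence of $e(t)$ from $x(t)$ alone would not suffice. Take $d=2$, $\mathcal X=[-1,1]$, $\ell(x)=x^2/2$ and i.i.d.\ probes $\epsilon(t)$. Set $e(t)=U\sgn\epsilon(t)$, where $U$ is one fair sign independent of the probes. The $e(t)$ are i.i.d.\ fair signs, and the decision to explore depends only on earlier probes. The response $x(t)$ does not involve $U$ in exploration, nor $\epsilon(t)$ in exploitation, so $e(t)$ is independent of $x(t)$. The probes actually issued are i.i.d., as in Step~1. Hence the second coordinate of $k^{-1}\sum_{j\le k}Z_j\eta_j$ tends to $-2U\,\mathbb E[|\epsilon|\mathbf 1\{|\epsilon|<1\}]\ne0$, while $kV_k\to\Gamma^{-1}$. By~\eqref{eq:error}, the estimator is inconsistent.
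\end{remark}

\section{Concluding Remarks}

The guarantees of RAID follow from two facts: the estimator receives an i.i.d.\ sample, and the switching rule keeps the size of that sample proportional to the threshold. Neither requires the theory of regression with adaptive regressors.

The first fact holds because the algorithm discards the data from exploitation rounds. A variant that learned from every round would have regressors that depend on past noise, and the present argument would not apply to it. The coupled costs and endogenous noise of~\cite{sequel} are also outside the scope of this paper.

\end{document}
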